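\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}

\title{Classification with neural ODEs via bending: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
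We study how many control switches a neural ODE with one ReLU neuron needs to classify two finite sets in general position in $\R^d$. \'Alvarez-L\'opez, Orive-Illera and Zuazua obtained the bound $4\lceil N/d\rceil-1$, where $N$ is the size of the smaller class. We derive their theorem from one computation in the plane. A shear that bends the space along a hyperplane makes the data on that hyperplane linearly separable from all the other data. A second shear sends these points to their target, and a third undoes the bend. The argument needs no separating slabs, no perturbation of hyperplanes and no auxiliary activation function, and it gives $3\lceil N/d\rceil$ switches. A short additional induction shows that the bends need not be undone, which lowers the bound to $2\lceil N/d\rceil$.
\end{abstract}

\section{Introduction}

A basic measure of the expressive power of a learning model is the size it must have to fit a finite labelled dataset. For deep residual networks this can be studied in continuous time \cite{E,CRBD}. The layers are replaced by a differential equation, called a neural ODE, and the weights become controls that act on all the data at once. With a single ReLU neuron the equation is
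\begin{equation}\label{eq:node}
\dot\bfx(t)=\bfw(t)\,\big(\bfa(t)\cdot\bfx(t)+b(t)\big)_+,\qquad t\in(0,T),
\end{equation}
where $\bfx(t)\in\R^d$ and the control $\theta=(\bfw,\bfa,b)$ lies in
\[
\Theta_T=L^\infty\big((0,T);\,\mathbb{S}^{d-1}\times\R^d\times\R\big).
\]
The right-hand side is Lipschitz in $\bfx$, so \eqref{eq:node} has a flow map $\Phi_T(\cdot\,;\theta):\bfx(0)\mapsto\bfx(T)$. If $\theta$ is piecewise constant, its number of discontinuities, or \emph{switches}, plays the role of depth.

The main theorem of \cite{AOZ} states that a bounded number of switches is enough to classify $d$ points at a time. We give a shorter, self-contained proof of that theorem, which also improves its constant.

\subsection*{Notation}
\begin{itemize}
\item Vectors are set in boldface, and $x^{(i)}$ is the $i$-th coordinate of $\bfx$.
\item $\|\cdot\|$ is the Euclidean norm, and $\mathbb{S}^{d-1}$ is the unit sphere of $\R^d$.
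\item $z_+=\max\{z,0\}$, and $|\cX|$ is the number of elements of a finite set $\cX$.
\item Hyperplanes are affine. Half-spaces may be open or closed.
\end{itemize}

\section{Problem formulation and main results}

A \emph{dataset} is a pair $(\cR,\cB)$ of disjoint, nonempty, finite subsets of $\R^d$, whose points we call red and blue. Its \emph{targets} $\tau_\cR$ and $\tau_\cB$ are the half-spaces
\begin{equation}\label{eq:targets}
\{x^{(i)}>1\}\qquad\text{and}\qquad\{x^{(i)}\le 1\},
\end{equation}
taken in either order, for a given $i\in\{1,\dots,d\}$. A control $\theta\in\Theta_T$ \emph{classifies} the dataset if
\begin{equation}\label{eq:goal}
\Phi_T(\cR;\theta)\subset\tau_\cR\qquad\text{and}\qquad\Phi_T(\cB;\theta)\subset\tau_\cB .
\end{equation}

\begin{definition}\label{def:gp}
A finite set $\cX\subset\R^d$ is in \emph{general position} if each affine subspace of dimension $j\le d-1$ meets it in at most $j+1$ points. Equivalently, any $d+1$ or fewer points of $\cX$ are affinely independent. A dataset is in general position if $\cR\cup\cB$ is.
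\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $(\cR,\cB)$ be a dataset in general position with targets as in \eqref{eq:targets}, and put
\[
k=\left\lceil\frac{\min\{|\cR|,|\cB|\}}{d}\right\rceil .
\]
For every integer $L\ge 3k$, and in particular for $L=4k-1$, there are $T>0$ and a piecewise constant control $\theta\in\Theta_T$ with exactly $L$ discontinuities that satisfies \eqref{eq:goal}.
\end{theorem}

The case $L=4k-1$ is \cite[Theorem~2.4]{AOZ}. Both proofs start from $k$ hyperplanes that cover the smaller class and miss the larger one. From there, the proof in \cite{AOZ} has four steps:
\begin{enumerate}
\item each hyperplane is thickened to a slab that contains no further data (Proposition~4.1);
\item the slabs parallel to the decision boundary are tilted (Proposition~4.1);
\item the problem is solved for an auxiliary equation with a truncated ReLU, rescaled by two margins per slab so that a push and a return cancel beyond the slab (Proposition~4.3);
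\item the auxiliary flows are simulated by flows of \eqref{eq:node} (Lemma~4.4).
\end{enumerate}
We replace all four by the identity $2p_+-p=|p|$, used once in Lemma~\ref{lem:bend}.

\begin{remark}
As written, the argument in \cite{AOZ} sends the smaller class to $\{x^{(i)}>1\}$ and leaves the larger one at rest. It thus takes the larger class to start in $\{x^{(i)}\le1\}$, as it does for data in $[0,1]^d$. The proof below covers data anywhere in $\R^d$ and both orders of the targets, as the statement requires.
\end{remark}

Whether $4k-1$ can be lowered is the first open problem listed in \cite{AOZ}. Our proof spends one of its three steps per cluster on restoring the other points, which suggests the following.

\begin{question}
Can the restoring step be omitted?
\end{question}

It can, at the price of a short induction that is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:two}
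The conclusion of Theorem~\ref{thm:main} holds for every integer $L\ge 2k$.
\end{theorem}

\subsection*{Roadmap}
Section~\ref{sec:three} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:two} reuses its two maps to prove Theorem~\ref{thm:two}. Neither section relies on a result from the literature. We close with some consequences and open problems.

\subsection*{Related work}
Treating $d$ points of one class together, through the hyperplane they span, is an idea of Baum \cite{Baum}, who enclosed them in a thin slab using two threshold units. Versions with four ReLU units per group were given by Yun, Sra and Jadbabaie \cite{YSJ} for residual and shallow networks, and by Bubeck, Eldan, Lee and Mikulincer \cite{BELM} for real labels. The construction in \cite{AOZ} is a counterpart for \eqref{eq:node}, and it is the only earlier proof of the bound $4k-1$ that we know. We keep Baum's hyperplanes and dispense with the slabs.

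The constructive control of \eqref{eq:node} by shears was developed by Ruiz-Balet and Zuazua \cite{RZ,RZ2} and has since become a standard tool \cite{AHZ,ALZ}. The closest precursor of our argument is the proof of \cite[Theorem~1]{RZ}. There, two shears lower the data on the two sides of a single point until a half-space contains that point alone, and a third flow moves it. The idea of exposing points before moving them is therefore theirs. Keup and Helias \cite{KH} describe a related picture, in which feed-forward networks create linear separability by folding. Our observation is that \emph{one} shear exposes all the data on a hyperplane, provided that the half-space is chosen obliquely. This shear can then be undone in one step, or left in place.

\section{Classification via bending}\label{sec:three}

We call \emph{shear} a map of $\R^d$ of the form
\begin{equation}\label{eq:shear}
\bfx\longmapsto\bfx+(\bfa\cdot\bfx+b)_+\,\bfv,\qquad\text{where }\bfv\neq0\text{ and }\bfa\cdot\bfv=0 .
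\end{equation}
This form is the same in every orthonormal system of coordinates, with any origin. Nonzero translations are shears, with $\bfa=0$ and $b=1$. The following standard fact lets us count shears in place of switches.

\begin{lemma}\label{lem:flow}
A composition of $n$ shears, $1\le n\le L+1$, equals $\Phi_T(\cdot\,;\theta)$ for some $T>0$ and some piecewise constant $\theta\in\Theta_T$ with exactly $L$ discontinuities.
\end{lemma}

\begin{proof}
Under the constant control $(\bfv/\|\bfv\|,\bfa,b)$, the quantity $\bfa\cdot\bfx(t)$ is conserved. Each point thus moves with constant velocity, and the flow at time $\|\bfv\|$ is \eqref{eq:shear}. Concatenating $n$ such controls gives at most $L$ discontinuities. To add one more, append an interval on which $\bfa=0$ and $b$ takes a new negative value. Nothing moves during such an interval.
\end{proof}

The next lemma is the core of the proof. Bending the space along a hyperplane leaves the data on that hyperplane at the crease, where an oblique half-space cuts them off from the rest.

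\begin{lemma}\label{lem:bend}
Let $d\ge2$, let $\cX\subset\R^d$ be finite, $H$ a hyperplane and $\tau$ a half-space. There is a composition of three shears that maps $\cX\cap H$ into $\tau$ and fixes every point of $\cX\setminus H$.
\end{lemma}

\begin{proof}
Let $\bfu$ be the inner unit normal of $\tau$. Choose orthonormal coordinates $(p,q,\dots)$ in which
\begin{equation}\label{eq:coords}
H=\{p=0\},\qquad \bfu=(\alpha,\beta,0,\dots,0)\ \text{ with }\alpha,\beta\ge0,\qquad q>0\ \text{ on }\cX .
\end{equation}
To do so, take the first axis normal to $H$, oriented so that $\alpha\ge0$. Take the second along the component of $\bfu$ parallel to $H$, or along any direction of $H$ if that component is zero. Then slide the origin within $H$ until $q>0$ on $\cX$.

Fix $\lambda>0$ so large that $q<\lambda|p|$ on $\cX\setminus H$. For $\mu>0$, define two maps that change only the first two coordinates:
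\begin{equation}\label{eq:SE}
S(p,q)=(p,\;q-2\lambda p_+),\qquad E(p,q)=(p,q)+\mu\,(\lambda p+q)_+\,(1,-\lambda).
\end{equation}
Both are shears, and so is $S^{-1}(p,q)=(p,\,q+2\lambda p_+)$. At the point $S(p,q)$, the argument of the ReLU in $E$ equals
\begin{equation}\label{eq:key}
\lambda p+q-2\lambda p_+=q-\lambda|p| .
\end{equation}
This is negative on $\cX\setminus H$, so $S^{-1}\circ E\circ S$ fixes every point of that set. A point of $\cX\cap H$ has $p=0$ and $q>0$, so it moves as follows:
\[
(0,q)\ \overset{S}{\longmapsto}\ (0,q)\ \overset{E}{\longmapsto}\ (\mu q,\;q-\lambda\mu q)\ \overset{S^{-1}}{\longmapsto}\ (\mu q,\;q+\lambda\mu q).
\]
Its displacement in the direction $\bfu$ is $\mu q(\alpha+\lambda\beta)$, and $\alpha+\lambda\beta>0$. Hence all these points end in $\tau$ when $\mu$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statement is symmetric in the two colors, so assume $|\cR|\le|\cB|$. Add red points one at a time until $|\cR|=kd$. General position can be kept, since each new point only has to avoid finitely many proper affine subspaces.

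Translate the dataset so that $\cB\subset\tau_\cB$. Split $\cR$ into $k$ clusters of $d$ points, and let $H_1,\dots,H_k$ be the hyperplanes they span. By general position, none of them contains a blue point.

For $j=1,\dots,k$ in turn, apply Lemma~\ref{lem:bend} to the current positions of the data, with $H=H_j$ and $\tau=\tau_\cR$. At each stage, every point either keeps its position or is sent into $\tau_\cR$. The blue points always keep theirs. A red point of the $j$-th cluster is sent into $\tau_\cR$ at stage $j$ at the latest, and it lies in $\tau_\cR$ after every later stage. We have used at most $3k+1\le L+1$ shears, so Lemma~\ref{lem:flow} provides the control.
\end{proof}

\begin{remark}
General position served only to find the hyperplanes. Thus $3k$ switches suffice whenever one class can be covered by $k$ hyperplanes that miss the other. With one hyperplane per point, this gives $3\min\{|\cR|,|\cB|\}$ switches for an arbitrary dataset, which is the point-by-point bound that \cite{AOZ} attributes to \cite{RZ}.
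\end{remark}

\section{Classification without unbending}\label{sec:two}

We now omit $S^{-1}$. The data that remain to be classified are then deformed at every stage, so we have to keep them in general position and protect the clusters already treated.

Fix a unit vector $\bfu$ and call $\bfu\cdot\bfx$ the \emph{height} of $\bfx$. The shear \eqref{eq:shear} is \emph{rising} if $\bfu\cdot\bfv\ge0$. A composition of rising shears does not decrease the height of any point.

\begin{proposition}\label{prop:rise}
Let $d\ge2$ and $k\ge0$. Let $\cR,\cB\subset\R^d$ be disjoint finite sets such that $|\cR|=kd$ and $\cX=\cR\cup\cB$ is in general position. There are a composition $\Psi$ of $2k$ rising shears and a number $M$ such that
\[
\bfu\cdot\Psi>M\ \text{ on }\cR\qquad\text{and}\qquad\bfu\cdot\Psi<M\ \text{ on }\cB .
\]
\end{proposition}

\begin{proof}
We use induction on $k$. For $k=0$, take the identity and $M$ large.

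Let $k\ge1$. Choose $\cC\subset\cR$ with $|\cC|=d$, and let $H$ be the hyperplane it spans, so that $\cX\cap H=\cC$. Choose coordinates as in \eqref{eq:coords}, but reverse the second axis before placing the origin. Then $H=\{p=0\}$ and $q>0$ on $\cX$ as before, while $\bfu=(\alpha,-\beta,0,\dots,0)$ with $\alpha,\beta\ge0$. The shears $S$ and $E$ of \eqref{eq:SE} move points along $(0,-1)$ and $(1,-\lambda)$, so both are now rising.

The set $S(\cX)$ is in general position for all but finitely many $\lambda$. Indeed, for distinct $\bfx_0,\dots,\bfx_r\in\cX$ with $1\le r\le d$, the Gram determinant of the vectors $S(\bfx_j)-S(\bfx_0)$, $1\le j\le r$, is a polynomial in $\lambda$ that is nonzero at $\lambda=0$. Fix $\lambda>0$ outside this finite set and so large that $q<\lambda|p|$ on $\cX\setminus\cC$.

Since $S$ is injective, the induction hypothesis applies to $S(\cR\setminus\cC)$ and $S(\cB)$. It gives a composition $\Psi'$ of $2k-2$ rising shears and a number $M$, neither of which depends on $\mu$. Put $\Psi=\Psi'\circ E\circ S$. By \eqref{eq:key}, $E$ fixes every point of $S(\cX\setminus\cC)$, so the required inequalities hold on $\cX\setminus\cC$ for every $\mu>0$. On $\cC$, the map $E\circ S$ increases the height by $\mu q(\alpha+\lambda\beta)$. For large $\mu$ it therefore takes $\cC$ above height $M$, and $\Psi'$ cannot lower these points.
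\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
As in the proof of Theorem~\ref{thm:main}, we may assume $|\cR|=kd$. Choose a unit vector $\bfu$ and $\gamma\in\R$ such that $\{\bfu\cdot\bfx>\gamma\}\subset\tau_\cR$ and $\{\bfu\cdot\bfx<\gamma\}\subset\tau_\cB$. The map $\Psi$ of Proposition~\ref{prop:rise}, followed by the translation by $(\gamma-M)\bfu$, sends each class into its target. It is a composition of at most $2k+1\le L+1$ shears, and Lemma~\ref{lem:flow} applies.
\end{proof}

\section*{Conclusions}

One ReLU shear makes any hyperplane section of a finite set linearly separable from the rest of the set. This fact gives the classification theorem of \cite{AOZ} with three shears per cluster, and with two if the shears are oriented so that no point ever descends. The proofs have two further consequences.

\begin{itemize}
\item \textbf{Other targets.} The coordinate directions played no role. Both theorems hold for any pair of complementary half-spaces.
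\item \textbf{Discrete networks.} The map \eqref{eq:shear} is a residual block with one hidden neuron, as in \cite{LJ}. Hence $2k+1$ such blocks classify every dataset in general position in $\R^d$, $d\ge2$, with no discretization error.
\end{itemize}

\section*{Future work}

\begin{enumerate}
\item \textbf{The optimal constant.} Since $2k<4k-1$ for all $k\ge1$, the bound of \cite{AOZ} is not sharp. We prove no lower bound, and we do not know whether fewer than two shears per cluster can suffice in the worst case.
\item \textbf{Size of the controls.} We took $\lambda$ and $\mu$ large without estimating them. In Section~\ref{sec:two} the deformations accumulate, so the saving in switches may require much longer times. It would be useful to quantify this trade-off.
\end{enumerate}

\end{document}
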